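# VALIDATION FROM ONLY POSITIVE CURVES: WARD'S METHOD IN FUNCTIONAL PU CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

When only some positive curves are labeled, mistakes on negative curves cannot be observed. The algorithm of Terada, Ogasawara and Nakata (2020) projects the curves onto a line, clusters the projections and selects the number of principal components by counting mistakes on labeled positives alone. We ask whether this one-sided validation can be trusted. First, we prove an inequality, valid for every data set on the line, which prevents Ward's method from cutting on a steep slope of the data. Second, for elliptical classes with light or heavy tails and unequal covariances, we deduce that Ward's method misclassifies at most a constant multiple of the number misclassified by the best threshold. We also obtain a necessary and sufficient condition for it to make no mistake. Third, if the classes have the same shape and the negative projections are at most a fixed factor more dispersed, validation on positives satisfies an oracle inequality for the total error. Both guarantees fail by a power of the sample size for $k$-means, although it exactly minimizes the criterion that Ward's method minimizes greedily.

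*Key words and phrases.* Functional data analysis, PU learning, Ward's method, cross-validation.

## 1. Introduction

In many classification problems, a part of the positive class is labeled and everything else is unlabeled. This is known as PU classification; see Elkan and Noto (2008) and the survey of Bekker and Davis (2020). For functional data, Delaigle and Hall (2012) showed that one projection can separate two classes asymptotically perfectly, and Delaigle, Hall and Pham (2019) obtained a counterpart for clustering. Terada, Ogasawara and Nakata (2020), hereafter TON, noticed that the projection can be estimated from PU data without knowing the class prior.

Two steps of the TON algorithm are the subject of this paper. The projected curves are divided by a clustering method, for which TON mention both Ward's method (Ward (1963)) and $k$-means. The number $r$ of principal components is chosen by a cross-validation that counts only misclassified *labeled positives*. TON give no theory for this choice, and there is reason for doubt, since a rule that calls every curve positive has a perfect score. Other PU criteria guard against this by using the predictions on the unlabeled data (Lee and Liu (2003), Claesen et al. (2015)). The next example shows that the position of the cut decides the matter.

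**Example 1.** Suppose that the positive class is $N(0,1)$ under each of two projections. The negative class is $N(6,1)$ under the first and $N(8,3^2)$ under the second. Cut each projection midway between the means. The first then misclassifies 0.13% of each class. The second misclassifies 0.003% of the positives and 9.1% of the negatives, so validation on positives selects the worse projection. If the second projection is cut at 2 instead, it misclassifies 2.3% of each class, and validation selects the better one.

Thus we need a cut that balances the two kinds of error. Ward's method seems an unlikely source of one, because it is a greedy approximation to $k$-means, which cuts near the midpoint. Großwendt, Röglin and Schmidt (2019) proved that, on the line, it approximates the $k$-means objective within a constant factor. They also proved exact recovery when the centers are several cluster radii apart. Balcan, Liang and Gupta (2014) showed that it can fail even for strictly separated groups. For Gaussian mixtures with unequal covariances, Chen and Zhang (2021) attained the optimal error *exponent* with an algorithm that estimates the covariances.

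In this paper we show that Ward's method does find a balanced cut, without estimating a variance or a tail shape. It attains the optimal number of errors up to a *constant factor*, which is finer than the exponent and remains informative for heavy tails. This precision lets us prove an oracle inequality for the cross-validation of TON. To our knowledge, neither result has appeared before.

## 2. Preliminaries

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with $X_i\in L^2(\mathcal I)$, $Y_i\in\{-1,1\}$ and $\pi=\mathbb P(Y_i=1)\in(0,1)$. Each positive curve is labeled with probability $\lambda>0$, independently of everything else. The positive class has mean $0$ and the negative class has mean $\mu$. The covariance operators $\Gamma_1$ and $\Gamma_{-1}$ are strictly positive definite. Let $(\theta_j,\phi_j)$ be the eigenpairs of $\Gamma_1$, in decreasing order. With $\tilde\mu=(1-\pi)\mu$, put

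$$\psi_r=\sum_{j\le r}\theta_j^{-1}\langle\tilde\mu,\phi_j\rangle\phi_j,\qquad \Delta_r=\langle\mu,\psi_r\rangle,\qquad \alpha_{kr}^2=\langle\psi_r,\Gamma_k\psi_r\rangle .$$

The projected classes have means $0$ and $\Delta_r=\alpha_{1r}^2/(1-\pi)$, and standard deviations $\alpha_{1r}$ and $\alpha_{-1r}$.

### 2.1. The algorithm and its cross-validation

The estimator $\hat\psi_r$ uses the eigenpairs of the sample covariance $\hat\Gamma$ of the labeled curves. It replaces $\tilde\mu$ by the mean of all curves minus the mean of the labeled ones. The values $Z_i=\langle X_i,\hat\psi_r\rangle$ are divided into two clusters, and the cluster with more labeled curves is declared positive. Let

$$M(r)=\#\{\text{curves in the wrong cluster}\},\qquad V(r)=\#\{\text{labeled curves in the wrong cluster}\}.$$

Only $V(r)$ is observable.

In a validation run, a fixed proportion, less than one, of the labels is hidden at random and the algorithm is applied again. Let $\bar V(r)$ be the number of originally labeled curves declared negative, averaged over a fixed number of runs. Up to normalization, this is the criterion of TON. We write $\hat r$ for any minimizer of $\bar V$ over $1\le r\le r_n$, discarding any $r$ for which an estimated direction is zero.

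### 2.2. Ward's method

Write $|A|$ and $\bar A$ for the size and mean of a group of real numbers. Ward's method starts from singletons and repeatedly merges a pair of clusters of least cost

$$W(A,B)=\frac{|A||B|}{|A|+|B|}(\bar A-\bar B)^2,$$

with ties broken arbitrarily. Equal values merge first, so we take the groups of equal values as the initial clusters. We use two known facts: on the line only neighboring clusters are merged, and the successive costs are nondecreasing (Großwendt, Röglin and Schmidt (2019), Lemma 7 and Corollary 6).

## 3. Ward's method on the real line

This section concerns arbitrary numbers $z_1,\dots,z_n$, not all equal. No probability model is involved.

### 3.1. Movement of the cluster means

Suppose that a cluster $E$ absorbs a neighbor $B$ at distance $D=|\bar B-\bar E|$. We call $T=|E|D$ the *lever* of this step. The mean of $E$ moves by

$$\delta=\frac{|B|D}{|E|+|B|}=\frac{W(E,B)}{T}\le\frac{T}{|E|}.\tag{3.1}$$

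At a given cost, the movement is small if the lever is very small or very large. The greedy rule allows only a few steps in between.

**Proposition 3.1.** (i) *Suppose that $E$ absorbs $B$, and that a later cluster $E'\supset E\cup B$ absorbs $B'$ on the same side, with lever $T'$. Put $q^2=|E|/|E\cup B|$. Then $|\bar B'-\bar B|\ge qD$ and $T'\ge 2T$.*

(ii) *Let $A$ be a cluster formed by merges of cost at most $h$. For every $x>0$, at most $144h/x^2$ points of $A$ lie in $(-\infty,\bar A-x]$. The same holds for $[\bar A+x,\infty)$.*

*Proof.* See Appendix A. □

### 3.2. Location of the last cut

Stop the method at two clusters. Let $S$ be the distance between their means, and let the cut $t$ be any number strictly between the clusters. Define

$$N(s)=\min\big(\#\{i:t-s\le z_i<t\},\ \#\{i:t<z_i\le t+s\}\big).$$

**Theorem 3.2.** *For every data set and all $0<s\le s'\le S$,*

$$N(s')\ge c_0\,(s'/s)^{1/4}N(s),\qquad c_0=10^{-6}.$$

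*Proof.* See Appendix A. □

In words, the smaller of the two counts beside the cut must keep growing as the window widens. A cut on a rapidly decaying tail violates this, because the count on the downhill side levels off. Such a cut is possible only if the other class begins nearby.

To state this precisely, divide the data into any two classes, $a_1\ge a_2\ge\cdots\ge a_{n_1}$ and $b_1\le b_2\le\cdots\le b_{n_{-1}}$.

**Corollary 3.3.** *There is an absolute constant $K$ with the following property. If exactly $m$ of the $a_j$ exceed $t$, where $1\le m\le\min(n_1,n_{-1})/2$, then*

$$b_m-a_m\le K\,(a_{\lceil m/2\rceil}-a_{2m}).$$

*If exactly $m$ of the $b_j$ are below $t$, with $m$ in the same range, then $b_m-a_m\le K(b_{2m}-b_{\lceil m/2\rceil})$.*

*Proof.* See Appendix A. □

The case $m=1$ compares the gap between the classes with a nearest-neighbor distance, as does condition (4.1) of TON. That condition alone does not make Ward's method exact. It holds for the classes $\{0,1,10,11\}$ and $\{13,14\}$, yet the cut falls between 1 and 10. Corollary 3.3 makes the comparison at every depth $m$.

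## 4. Theoretical properties

We return to functional data and impose the following conditions.

(a) $\mathbb E\|X\|^{11}<\infty$. In class $k$, every projection $\langle X,\psi\rangle$ with $\psi\neq0$ has, after standardization, the same continuous and strictly increasing distribution function $F_k$.

(b) With $U_k(y)=F_k^{-1}(1-1/y)$, there are a number $\gamma_k\ge0$ and a positive function $w_k$ such that, for all $x>0$,

$$\frac{U_k(xy)-U_k(y)}{w_k(y)}\to\frac{x^{\gamma_k}-1}{\gamma_k}\qquad(y\to\infty).$$

The limit is read as $\log x$ if $\gamma_k=0$.

(c) $\tau_r:=\Delta_r/(\alpha_{1r}+\alpha_{-1r})\to\infty$ as $r\to\infty$.

(d) $r_n\to\infty$ and $n\eta_n^5\to\infty$, where $\eta_n=\min_{j\le r_n}(\theta_j-\theta_{j+1})$.

Condition (a) says that the classes are elliptical, and (b) that their tails are in the Gumbel or Fréchet domain of attraction. Both hold for Gaussian processes, for Gaussian scale mixtures with Laplace marginals, and for Student processes with more than 11 degrees of freedom. Condition (c) is condition (c) of TON, and (d) is the deterministic form of their restriction on $r_n$.

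Define $p_r$ by

$$\alpha_{1r}U_1(1/p_r)+\alpha_{-1r}U_{-1}(1/p_r)=\Delta_r,\tag{4.1}$$

and put $p_r=1/2$ if $\psi_r=0$. This is the error probability of the threshold that treats the two classes equally. Every threshold has error at least $\min(\pi,1-\pi)p_r$. For Gaussian classes, $p_r=1-\Phi(\tau_r)$, as in the minimax linear rule of Anderson and Bahadur (1962).

Let $M^*(r)$ be the least number of mistakes among the rules "positive if and only if $Z_i<t$", where $t$ may be chosen with knowledge of all the true classes.

**Theorem 4.1.** *Assume* (a)–(d), *use Ward's method, and write $M$, $M^*$ and $p$ for the values at $r=r_n$. Then:*

(i) *$M=O_p(np)$.*

(ii) *If $np\to\infty$, there is a constant $C$ such that $\mathbb P(np/C\le M^*\le M\le Cnp)\to1$.*

(iii) *The statements $\mathbb P(M=0)\to1$, $\mathbb P(M^*=0)\to1$ and $np\to0$ are equivalent.*

*Proof.* See Appendix B. □

The two shapes may differ, and the ratio of the projected variances may be unbounded. For Gaussian classes, part (iii) says that all curves are classified correctly with probability tending to one if and only if

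$$\tau_{r_n}^2-2\log n+\log\log n\to\infty .$$

Validation also needs a lower bound on the observable errors. For this we add one condition.

(e) $F_1=F_{-1}$, and $\alpha_{-1r}\le L\alpha_{1r}$ for all $r$ and some $L<\infty$.

The inequality holds, for example, if $\Gamma_{-1}\le L^2\Gamma_1$. The algorithm does not use $L$.

**Theorem 4.2.** *Assume* (a)–(e) *and use Ward's method. There is a constant $C$ for which the following hold with probability tending to one.*

(i) *Given any sequence $\ell_n\to\infty$, simultaneously for all $\ell_n\le r\le r_n$, the four numbers*

$$M(r)+\log r_n,\qquad V(r)+\log r_n,\qquad \bar V(r)+\log r_n,\qquad np_r+\log r_n$$

*are within a factor $C$ of one another.*

(ii) *Every minimizer $\hat r$ of $\bar V$ over $1\le r\le r_n$ satisfies*

$$M(\hat r)\le C\Big(n\min_{r\le r_n}p_r+\log r_n\Big).$$

*Proof.* See Appendix B. □

By part (i), the mistakes seen among the labeled positives give the order of the total number of mistakes, up to the additive term $\log r_n$. By part (ii), the complete algorithm competes with an oracle that knows both class distributions and chooses both $r$ and the threshold.

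## 5. Comparison with $k$-means

Here $k$-means denotes the division into two clusters with the least within-cluster sum of squares.

**Proposition 5.1.** *Assume Gaussian classes and* (c)–(d), *use $k$-means, and let $\ell_n\to\infty$. Uniformly over those $r\in[\ell_n,r_n]$ with $\Delta_r^2/(8\alpha_{kr}^2)\le\frac34\log n$, the number of misclassified curves of class $k$ is*

$$n^{1+o_p(1)}\exp\{-\Delta_r^2/(8\alpha_{kr}^2)\}.$$

*For $k=1$ the same formula holds for $\bar V(r)$. Moreover, $\hat r\to\infty$ in probability.*

*Proof.* See Appendix C. □

In both examples below, the classes are Gaussian, with $\theta_j=j^{-4}$, $\mu=\sum_j j^{-2}\phi_j$ and $\Gamma_{-1}\phi_j=v_j\theta_j\phi_j$. Then

$$\Delta_r^2/\alpha_{1r}^2=r,\qquad \alpha_{-1r}^2/\alpha_{1r}^2=\bar v_r:=r^{-1}\sum_{j\le r}v_j,$$

and (a)–(e) hold in both.

### 5.1. Error at a given dimension

Take $v_j=9$ and $r_n=\lceil36\log n\rceil$. Then $\tau_{r_n}^2\sim\frac94\log n$, so Ward's method makes no mistake with probability tending to one. On the same projections, $k$-means misclassifies $n^{1/2+o_p(1)}$ negative curves.

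TON observed that clustering sometimes does better than a centroid rule when the projected variances differ. The example shows that, with Ward's method, the gain over a midpoint cut can be a power of $n$.

### 5.2. Choice of the dimension

Let $\mathcal J=\{2^{2^i}:i\ge1\}$. Take $v_j=1+16j$ for $j\in\mathcal J$ and $v_j=1$ otherwise, so that $1\le\bar v_r\le33$. Let $r_n=\lfloor4\log n\rfloor$, and consider the sample sizes $n=\lceil e^{J/2}\rceil$ with $J\in\mathcal J$. For large $J$ we have $r_n=2J$, while $\bar v_{J-1}\to1$ and $\bar v_r=1+16J/r+o(1)$ for $J\le r\le2J$.

For $k$-means, $\bar V(r)=n^{1+o_p(1)}e^{-r/8}$, and hence $\hat r=(2+o_p(1))J$. On the other hand, $\tau_r=\sqrt r/(1+\sqrt{\bar v_r})$ gives $\min_{r\le r_n}p_r=n^{-1/4+o(1)}$. Theorem 4.2 and Proposition 5.1 now yield Table 1.

**Table 1.** *Limits in probability of $\log(\text{count})/\log n$*

| Method | Count | $r=J-1$ | $r=2J$ | $r=\hat r$ |
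|---|---|---|---|---|
| $k$-means | Observed, $\bar V$ | 3/4 | 1/2 | 1/2 |
| $k$-means | Total, $M$ | 3/4 | 17/18 | 17/18 |
| Ward | Observed, $\bar V$ | 3/4 | 7/8 | 3/4 |
| Ward | Total, $M$ | 3/4 | 7/8 | 3/4 |

With $k$-means, the observed error falls while the total error rises. Validation then selects a dimension that is polynomially worse than another candidate, even for $k$-means itself.

## 6. Conclusion

Under (a)–(e), validation from only positive curves is justified when the clustering step is Ward's method. It can be badly misleading when the step is $k$-means. The difference comes from a deterministic property of Ward's method, which holds for any one-dimensional score.

The results have three limitations. First, the constants from our proofs are very large, so the theorems give orders of magnitude and no numerical guarantee for small samples. Second, Section 4 assumes elliptical classes, and we have not determined how far (e) can be weakened. Third, because of the term $\log r_n$, Theorem 4.2 does not assert that the selected dimension gives no mistakes at all.

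## Appendix A: Proofs for Section 3

**Proof of Proposition 3.1.** (i) By symmetry, let $B$ lie to the right of $E$. Let $B''$ be the right neighbor of $B$ just before $E$ and $B$ merge. The greedy rule gives

$$|B|q^2D^2=W(E,B)\le W(B,B'')\le|B|(\bar B''-\bar B)^2 .$$

The cluster $B'$ is a union of clusters that lay to the right of $B$ at that time. Hence $\bar B'\ge\bar B''\ge\bar B+qD$. It follows that

$$T'=\sum_{z\in E'}(\bar B'-z)\ge\sum_{z\in E\cup B}(\bar B'-z)=|E\cup B|(\bar B'-\bar B)+|E|D\ge(q^{-1}+1)T\ge2T .$$

(ii) If $h=0$, all points of $A$ are equal, so assume $h>0$. We first show that every cluster $E\subset A$ satisfies

$$|\bar A-\bar E|\le4\sqrt{h/|E|}.\tag{A.1}$$

Follow the merges leading from $E$ to $A$. By (3.1), a step with lever $T$ moves the mean by at most $\sqrt{h/|E|}\min(v,1/v)$, where $v=T/\sqrt{h|E|}$. Along the steps on one side, $v$ at least doubles, so these minima sum to at most 4. Steps on opposite sides move the mean in opposite directions. This proves (A.1).

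Let $G=\{z\in A:z\le\bar A-x\}$ and $m=16h/x^2$. We show that $|G|\le9m$, and may assume that $G\ne\emptyset$ and $|A|>4m$. By (A.1), every cluster contained in $G$ has at most $m$ points.

Follow the merges from the initial cluster containing $\max G$ up to $A$. A piece absorbed on the right is disjoint from $G$, and a piece absorbed on the left is contained in $G$. Let $E$ be the first cluster in this chain with more than $4m$ points. Then $|E\cap G|\le5m$. By (A.1), $E$ and all later clusters in the chain have mean at least $\bar A-x/2$.

Let $B_0,B_1,\dots$ be the pieces absorbed on the left after $E$ is formed. At each of these steps $D\ge x/2$ and $q^2\ge4/5$, so $qD\ge x/3$. Part (i) gives $\bar A-\bar B_j\ge x(1+j/3)$, and (A.1) then gives $|B_j|\le m(1+j/3)^{-2}$. These sizes sum to at most $4m$, so $|G|\le9m$. The other side is symmetric. □

**Proof of Theorem 3.2.** Index the partitions by $i=0,\dots,I$, from the initial one to the one with two clusters. Let $A_i^-$ and $A_i^+$ be the clusters immediately to the left and right of $t$. Put

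$$s_i=\bar A_i^+-\bar A_i^-,\qquad \nu_i=\big(1/|A_i^-|+1/|A_i^+|\big)^{-1}.$$

Both sequences are nondecreasing, and $s_I=S$. The pair $(A_i^-,A_i^+)$ is available at stage $i$. Therefore the next merge, and every earlier one, costs at most $\nu_is_i^2$.

*Step 1: the sizes grow with the distance.* We claim that, for $k\le l$,

$$\nu_l/\nu_k\ge\tfrac1{65}(s_l/s_k)^{1/4}.\tag{A.2}$$

Only merges that enlarge $A_i^-$ or $A_i^+$ change $s_i$ or $\nu_i$. Consider one, with $k\le i<l$, in which $E=A_i^\pm$ absorbs $B$. Write $s_{i+1}=(1+\varepsilon_i)s_i$, so that $\delta=\varepsilon_is_i$. Direct calculation gives

$$\delta^2=W(E,B)\Big(\frac1{|E|}-\frac1{|E\cup B|}\Big)=W(E,B)\Big(\frac1{\nu_i}-\frac1{\nu_{i+1}}\Big).$$

Together with (3.1) and $W(E,B)\le\nu_is_i^2$, this yields

$$\varepsilon_i^2\le1-\frac{\nu_i}{\nu_{i+1}}\le\log\frac{\nu_{i+1}}{\nu_i},\qquad \varepsilon_i\le\min\Big(\frac{T}{\nu_ks_k},\frac{\nu_ls_l}{T}\Big).\tag{A.3}$$

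In particular, $s_{i+1}\le2s_i$.

Put $u=\log(s_l/s_k)$ and $v=\log(\nu_l/\nu_k)$. On each side of $t$, the successive levers at least double. Hence the steps with $T\notin[\nu_ks_k,\nu_ls_l]$ contribute at most 4 per side to $\sum\varepsilon_i$. The number of other steps is at most $2+2(u+v)/\log2\le2+3(u+v)$. For these we use $\varepsilon\le\frac16+\frac32\varepsilon^2$ and the first part of (A.3). We obtain

$$u\le\sum\varepsilon_i\le8+\tfrac16\{2+3(u+v)\}+\tfrac32v .$$

Thus $v\ge u/4-25/6$, which proves (A.2).

*Step 2: comparison with the counts.* We claim that

$$N(2s_i)\ge\nu_i/2,\qquad N(s_i/4)\le2304\,\nu_i,\qquad N(s_0/4)=0.\tag{A.4}$$

In each of $A_i^\pm$, the average distance from $t$ is at most $s_i$. Markov's inequality gives the first claim.

One of the two means is at distance at least $s_i/2$ from $t$, say $\bar A_i^-$. All data in $[t-s_i/4,t)$ then belong to $A_i^-$ and exceed its mean by at least $s_i/4$. Proposition 3.1(ii), with $h=\nu_is_i^2$, gives the second claim. For $i=0$ there are no such data, which gives the third.

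*Step 3: conclusion.* The theorem is trivial if $s'\le16s$ or $s\le s_0/4$. Otherwise, let $k$ be the first stage with $s_k\ge4s$, and let $l$ be the last stage with $s_l\le s'/2$. Since $s_{i+1}\le2s_i$, we have $s_k<8s$, $k\le l$ and $s_l>s'/4$. By (A.2) and (A.4),

$$N(s')\ge\frac{\nu_l}2\ge\frac{\nu_k}{130}\Big(\frac{s'}{32s}\Big)^{1/4}\ge\frac{(s'/s)^{1/4}N(s)}{130\cdot2304\cdot32^{1/4}} .$$

The denominator is less than $10^6$. □

**Proof of Corollary 3.3.** Take $K=3(4/c_0)^4$, and put $s=a_{\lceil m/2\rceil}-a_{2m}>0$. The points $a_{\lceil m/2\rceil},\dots,a_{2m}$ are within $s$ of $t$, so $N(s)\ge m/2$.

Suppose that $b_m-a_m>Ks$. Then $g=b_m-t>Ks$. The right cluster has at most $n_{-1}+m$ points, and at least $n_{-1}-m$ of them are at distance $g$ or more from $t$. Hence $S\ge g/3$. Fewer than $2m$ points lie in $(t,t+g/3]$. Theorem 3.2 therefore gives

$$2m>N(g/3)\ge c_0(K/3)^{1/4}m/2=2m,$$

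a contradiction. The second statement follows by reflection. □

## Appendix B: Proofs for Section 4

### B.1. A rough bound

Consider any division of $z_1,\dots,z_n$ into two clusters. Let $h$ be the cost of merging them and $G$ the smaller one. Then

$$h=\frac{n|G|}{n-|G|}(\bar G-\bar z)^2\le2\sum_{z\in G}(z-\bar z)^2.\tag{B.1}$$

**Lemma B.1.** *Consider a sequence of data sets with $\sum_i(z_i-y_i)^2=o(n)$, where $y_i\in\{0,1\}$ and each value occurs at least $\kappa n$ times for a fixed $\kappa>0$. Then the left Ward cluster differs from $\{i:y_i=0\}$ in $o(n)$ points.*

*Proof.* Choose $s\to0$ so that all but $o(n)$ points satisfy $|z_i-y_i|\le s/2$, and call these points regular. For large $n$, the regular points of one class are all at distance at least $1/3$ from $\bar z$, on the same side. By Proposition 3.1(ii), the last merge costs $h\ge cn$ for some $c>0$.

Since $h\le nS^2/4$, the distance $S$ is bounded away from zero. By (B.1), $h\le O(|G|)+o(n)$, so both clusters have size of order $n$. Theorem 3.2 with $s'=S$ gives $N(s)=o(n)$.

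If both clusters contain at least $j\ge1$ regular points of the same class, then $j\le N(s)$. Each class therefore lies in one cluster, apart from $o(n)$ points. Since both clusters are large, the two classes lie in different clusters, in their natural order. □

### B.2. Preparations

All statements below apply to the full run and to each validation run.

*Estimation of the direction.* Let $f_r(x)=1/x$ for $x\ge\theta_r-\eta_n/3$, let $f_r(x)=0$ for $x\le\theta_r-2\eta_n/3$, and interpolate linearly. For $r\le r_n$ we have $\theta_r\ge\eta_n$. Hence $f_r$ is bounded by $2/\eta_n$ and has Lipschitz constant at most $5/\eta_n^2$.

We have $\psi_r=f_r(\Gamma_1)\tilde\mu$. When $\|\hat\Gamma-\Gamma_1\|\le\eta_n/3$, the estimator $\hat\psi_r$ is $f_r(\hat\Gamma)$ applied to the estimator of $\tilde\mu$. For complete eigenbases of the two operators,

$$\langle\hat\phi_i,\{f_r(\hat\Gamma)-f_r(\Gamma_1)\}\phi_j\rangle=\{f_r(\hat\theta_i)-f_r(\theta_j)\}\langle\hat\phi_i,\phi_j\rangle .$$

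Summing squares gives $\|f_r(\hat\Gamma)-f_r(\Gamma_1)\|_{\rm HS}\le5\eta_n^{-2}\|\hat\Gamma-\Gamma_1\|_{\rm HS}$.

The sample means and covariance have errors $O_p(n^{-1/2})$. By (d), it follows that $\max_{r\le r_n}\|\hat\psi_r-\psi_r\|=o_p(n^{-1/10})$. By (a), $\max_i\|X_i\|=O_p(n^{1/11})$. Thus, with probability tending to one,

$$|Z_i-\langle X_i,\psi_r\rangle|\le\rho_n:=n^{-1/110}\quad\text{for all }i\le n,\ r\le r_n.\tag{B.2}$$

*Consistency.* Fix $\ell_n\to\infty$, and consider $\ell_n\le r\le r_n$. By (c), $\alpha_{1r}\to\infty$ and $p_r\to0$ uniformly over this range. Write $\langle X_i,\psi_r\rangle$ as $\alpha_{1r}\epsilon_{ir}$ for a positive curve and as $\Delta_r-\alpha_{-1r}\epsilon_{ir}$ for a negative one. For each $r$, given the classes and the labeling, the $\epsilon_{ir}$ are independent with distribution functions $F_{Y_i}$.

Since $r_n\eta_n\le\theta_1$, we have $r_n=o(n)$. Chebyshev's inequality and a union bound give $\sum_i\epsilon_{ir}^2\le2n$ for all these $r$, with probability tending to one. By (c) and (B.2),

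$$\sum_i\big(Z_i/\Delta_r-\mathbb 1\{Y_i=-1\}\big)^2=o(n)\quad\text{uniformly in }r.\tag{B.3}$$

With probability tending to one, the positive, negative and labeled samples each have size at least $\kappa n$, for a fixed $\kappa>0$. Lemma B.1 then shows that the left cluster is declared positive and that $M(r)=o(n)$, uniformly in $r$. We work on these events from now on.

*Order statistics.* The variables $\xi_i=1-F_{Y_i}(\epsilon_{ir})$ are uniform, and $\epsilon_{ir}=U_{Y_i}(1/\xi_i)$. For an integer $j_0\ge1$ and a constant $\beta_0$, consider the event that the order statistics in each of the three samples satisfy

$$\frac{j}{\beta_0n}\le\xi_{(j)}\le\frac{\beta_0j}{n}\quad\text{for all }j\ge j_0.\tag{B.4}$$

By binomial tail bounds, the two inequalities fail at a given $j$ with probabilities at most $(e/\beta_0)^j$ and $\exp(-\kappa\beta_0j/8)$, provided that $\kappa\beta_0\ge2$. For large $\beta_0$, therefore, (B.4) fails at a given $r$ with probability at most $12(e/\beta_0)^{j_0}$.

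*Tails.* By (b), $U_k(xy)=U_k(y)+O(w_k(y))$ for each fixed $x$. Since $\gamma_k\ge0$, the limit in (b) is unbounded in $x$. Hence, for each constant $A$, there is $\beta\ge1$ such that

$$U_k(y)+Aw_k(y)<U_k(\beta y)\quad\text{for }k=\pm1\text{ and all large }y.\tag{B.5}$$

Finally, $w_k$ is regularly varying with index $\gamma_k$ (de Haan and Ferreira (2006), Theorem B.2.1). It thus eventually exceeds every negative power of $y$. For a sufficiently large $y_0$, this gives

$$\rho_n=o(w_1(y))\quad\text{uniformly in }y_0\le y\le n^2.\tag{B.6}$$

### B.3. The main estimate

Drop the index $r$, and put

$$Q(y)=\alpha_1U_1(y)+\alpha_{-1}U_{-1}(y),\qquad \omega(y)=\alpha_1w_1(y)+\alpha_{-1}w_{-1}(y).$$

The function $Q$ is strictly increasing, and $Q(1/p)=\Delta$. Let $a_j$ and $b_j$ be the ordered values of $Z_i$ in the positive and negative classes, as in Corollary 3.3.

Suppose that (B.4) holds, that $y\le n$ is large, and that $j\ge j_0$ is within a fixed factor of $n/y$. Then (B.2) and (B.6) give

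$$a_j=\alpha_1U_1(y)+O(\omega(y)),\qquad b_j=\Delta-\alpha_{-1}U_{-1}(y)+O(\omega(y)).\tag{B.7}$$

The implied constants do not depend on $n$, $r$ or $j_0$.

Let $m$ be the number of misclassified curves in either one of the classes, and suppose that $m\ge2j_0-1$. Since $m=o(n)$, Corollary 3.3 applies and $y=n/m$ is large. Insert (B.7) at $j=\lceil m/2\rceil$, $m$ and $2m$. This gives $\Delta-Q(y)\le A\omega(y)$ for a constant $A$. By (B.5), $Q(1/p)=\Delta<Q(\beta y)$, and so $m<\beta np$.

We have shown that, on (B.4) and for large $n$, the number of mistakes in each class satisfies

$$m\le\max(2j_0-2,\ \beta np).\tag{B.8}$$

### B.4. Proof of Theorem 4.1

Take $j_0=1$. Since $\beta_0$ can be arbitrarily large, (B.8) proves (i). If $np\to\infty$, fix $\beta_0$ and take $j_0=\lceil np\rceil$. This gives the upper bound in (ii). Also, $M^*\le M$ whenever the left cluster is declared positive.

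For the lower bounds, suppose that $np$ is bounded away from zero, so that eventually $1/p\le n^2$. Consider the positives with $\xi_i\le p/2$ and the negatives with $\xi_i\le p$. By (4.1) and (B.2), the first group has $Z_i\ge\alpha_1U_1(2/p)-\rho_n$, and the second has $Z_i\le\alpha_1U_1(1/p)+\rho_n$. By (b) and (B.6), the first bound exceeds the second for large $n$. Every threshold therefore misclassifies one of the groups entirely.

The group sizes are two cells of a multinomial distribution, with means $\pi np/2$ and $(1-\pi)np$. If $np\to\infty$, both are of order $np$ with probability tending to one, which completes (ii). If $np\not\to0$, then along a subsequence both groups are nonempty with probability bounded away from zero. Hence neither $\mathbb P(M^*=0)$ nor $\mathbb P(M=0)$ tends to one. If $np\to0$, part (i) shows that both do. This proves (iii). □

### B.5. Proof of Theorem 4.2

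(i) Take $j_0=\lceil\log r_n\rceil$ and a large fixed $\beta_0\ge e^3$. With probability tending to one, (B.4) holds for all $\ell_n\le r\le r_n$. By (B.8), in every run,

$$V\le M\le2\beta np+4j_0 .$$

It remains to bound $np$ by a multiple of $V+j_0$. We may assume that $np\ge j_0$. By (e), we can write $U$ and $w$ without subscripts, and $\omega(y)\le(1+L)\alpha_1w(y)$.

Put $y=1/p$ and $j=\lceil(\beta+2)np\rceil$. By (B.8), fewer than $j$ negatives lie to the left of the cut. Hence (B.7) and (4.1) give

$$t<b_j=\alpha_1\{U(y)+O(w(y))\}.$$

By (B.5) and (B.6), there is a constant $\beta'$ with $t+\rho_n<\alpha_1U(\beta'y)$. Every labeled curve with $\xi_i\le p/\beta'$ is therefore misclassified.

Let $j'=\lfloor np/(\beta_0\beta')\rfloor$. If $j'\ge j_0$, then (B.4) for the labeled sample gives $V\ge j'$. Otherwise $j'+1\le j_0$. In both cases,

$$np\le\beta_0\beta'(V+j_0).$$

The same bounds hold in each validation run, and hence for $\bar V$. This proves (i).

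(ii) We first show that no fixed $r$ is selected. Fix $r$ and a run, and rescale $\hat\psi_r$ to unit norm, which does not affect the clusters. The estimated eigenfunctions have errors $O_p(n^{-1/2})$, up to sign. Thus $Z_i=\langle X_i,u\rangle+o_p(1)$ uniformly in $i$, for a random unit vector $u$ in the span of $\phi_1,\dots,\phi_r$.

Apply (a) and the uniform law of large numbers for half-spaces in $\mathbb R^r$. For each $x>0$ there is $c_x>0$ such that, with probability tending to one, each of the sets $\{Z_i>x\}$ and $\{Z_i<-x\}$ contains at least $c_xn$ labeled curves.

Taking $x=1$, Proposition 3.1(ii) shows that the last merge costs at least a constant multiple of $n$. Since $|Z_i|\le\|X_i\|$, the empirical fourth moment of the $Z_i$ is bounded with probability tending to one. By (B.1) and the Cauchy–Schwarz inequality, both clusters have size of order $n$. Markov's inequality then gives $|t|\le x_0$ for a constant $x_0$. So each cluster contains at least $c_{x_0}n$ labeled curves, and $\bar V(r)$ is of order $n$.

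Since $\bar V(r_n)=o_p(n)$, the smallest minimizer of $\bar V$ tends to infinity in probability. A minimizer $r^*$ of $p_r$ over $r\le r_n$ also tends to infinity, because each $p_r$ is positive and $p_{r_n}\to0$. Choose $\ell_n\to\infty$ so slowly that all these minimizers are at least $\ell_n$ with probability tending to one. Part (i) gives

$$M(\hat r)\le C\{\bar V(\hat r)+\log r_n\}\le C\{\bar V(r^*)+\log r_n\}\le C^2(np_{r^*}+\log r_n).$$

Enlarging $C$ completes the proof. □

## Appendix C: Proof of Proposition 5.1

Statements (B.2)–(B.4) do not involve the clustering method. Let $c_i$ be the $k$-means center assigned to $Z_i/\Delta_r$. By optimality and (B.3), $\sum_i(Z_i/\Delta_r-c_i)^2=o(n)$, and so $\sum_i(c_i-\mathbb 1\{Y_i=-1\})^2=o(n)$. The two centers therefore tend to 0 and 1, uniformly in $r$. Each point is assigned to its nearest center, so the cut is at $(1/2+o(1))\Delta_r$, and the left cluster is declared positive.

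Put $x=\Delta_r/(2\alpha_{kr})$. By (B.2), a curve of class $k$ is misclassified if $\epsilon_{ir}>(1+o(1))x$, and only if $\epsilon_{ir}>(1-o(1))x$. In the stated range, both Gaussian tail probabilities equal $n^{o(1)}e^{-x^2/2}$, which is at least $n^{-3/4-o(1)}$. By (B.4) with $j_0=\lceil\log r_n\rceil$, the corresponding counts are within constant factors of $n$ times these probabilities. This holds in each of the three samples and proves the formulas.

Finally, $k$-means maximizes the quantity $h$ in (B.1), so its value is at least the cost of the last Ward merge. The argument in Section B.5 that excludes each fixed $r$ therefore applies unchanged. Hence $\hat r\to\infty$ in probability. □
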